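# The Price of Revisitable Subgoals: Memory and Prior Knowledge in Reward Design for Goal Reaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarding subgoals reduces the number of value iterations needed to reach a goal, provided that no subgoal can be visited twice (Zhai et al., 2022). We determine what it costs to remove this *one-way* assumption. We consider deterministic environments with at most $N$ revisitable subgoals, in which every state is joined to the goal by a chain of subgoals with gaps of at most $d$ steps. Rewards come from an automaton with $b$ bits of memory, and the greedy policy, with fixed tie-breaking, must reach the goal after $k\ge d$ iterations.

Let $n=Nd/k$, and let $c$ and $C$ be suitable absolute constants. For $n\ge C\log^2(Nd)$, we prove that in the worst case the reward designer needs
$$\Theta\Big(n\log\frac{n}{b+1}\Big)$$
bits of prior knowledge about the environment when $b\le cn$, and none when $b\ge Cn$. The lower bound holds for rewards of any sign and magnitude and for every discount factor. For $b\ge\sqrt n$, it is matched by one-way rewards of equal magnitude. The hard environments have irreversible moves. In reversible mazes where the agent can wait at subgoals, logarithmic memory suffices without prior knowledge.

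## 1 Introduction

Goal-reaching tasks are often made easier by paying the agent for subgoals. Zhai, Baek, Zhou, Jiao, and Ma (2022) measured the gain by the number of rounds of synchronous value iteration (SVI) after which the greedy policy reaches the goal. With a terminal reward alone, this number is about the distance to the goal. If every route passes through a fixed sequence of *one-way* states, which cannot be revisited, then equal rewards on these states reduce it to the largest gap in the sequence.

For revisitable subgoals, they give one example of failure. They list the general case, together with negative and unequal rewards, as future work. This case matters because a subgoal such as a location is rarely one-way by itself. The designer makes it one-way by recording visits in the state, which enlarges the table that SVI must update. We show that, in general, this record can be avoided only by a designer who already knows a great deal about the environment, and we find the exchange rate up to constant factors.

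### 1.1 Motivating Example

Place subgoals $v_1,\dots,v_N$ along a directed path to the goal, $d$ steps apart. This is the one-way single-path setting of Zhai et al. Equal rewards succeed after $d$ iterations, and the designer does not need to know the order of the subgoals.

Now add paths that lead from each subgoal back to some earlier ones. Every route to the goal still meets the subgoals for the first time in the same order, but under equal rewards a backward path can look as good as the forward one. There are two familiar repairs:

- Pay more for later subgoals. This uses their order, which is about $N\log N$ bits of prior knowledge.
- Pay for each subgoal only once, as with the food in Pacman. This uses $N$ bits of memory and multiplies the size of the table by $2^N$.

This raises the following question.

> *Can a better reward design keep the speedup while using both little memory and little prior knowledge?*

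### 1.2 Our Formulation and Main Results

We let a finite automaton, called a *reward machine*, generate the rewards. A designer who knows $K$ bits about the environment can choose among $2^K$ machines. We therefore let $\mathsf K(b)$ be the logarithm of the length of the shortest list of $b$-bit machines that contains, for every environment, a machine that succeeds after $k$ iterations. Sparse rewards need about $Nd$ iterations in the worst case, so $n=Nd/k$ is the speedup being asked for.

| Memory | Prior knowledge $\mathsf K(b)$ | Rewards attaining the bound |
|---|---|---|
| $0\le b\le\sqrt n$ | $\Theta(n\log n)$ | increasing and revisitable |
| $\sqrt n\le b\le cn$ | $\Theta(n\log(n/b))$ | equal and one-way |
| $b\ge Cn$ | $0$ | equal and one-way |

**Table 1.** The worst-case trade-off for deterministic environments, for $k\ge d$, $n\ge C\log^2(Nd)$, and any discount factor (Theorem 4.6).

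**Our Contributions**

1. We prove the lower bounds in Table 1, using environments of the kind described in Section 1.1. In particular, negative rewards, unequal rewards, and potential-based shaping cannot replace the one-way assumption unless they encode $\Omega(n\log n)$ bits about the environment.
2. We give matching constructions. For $k=d$, they and the lower bounds show that the costs of the two familiar repairs are the endpoints of a single optimal curve. Allowing more iterations replaces $N$ by $Nd/k$ throughout.
3. We show that the obstruction disappears in reversible mazes where the agent can wait at subgoals.

Linear memory lower bounds for navigating directed graphs were known (Fraigniaud & Ilcinkas, 2004; Fraser et al., 2008), and the simple Proposition 4.1 below is of that type. To our knowledge, the $n\log(n/b)$ bound is new, including as a statement about navigation in labeled directed graphs with no limit on time.

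### 1.3 Organization of this Paper

Sections 2 and 3 define the model. Section 4 states the results and outlines their proofs. Section 5 considers path length, and Section 6 discusses related work and limitations. Complete proofs are in the appendices.

## 2 Background and Problem Formulation

We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

### 2.1 Environments

An *environment* $E=(\mathcal X,\mathcal A,f,x_0)$ consists of:

- a finite set $\mathcal X$ of states, named by nonnegative integers and containing the goal $g=0$;
- actions $\mathcal A=\{1,\dots,|\mathcal A|\}$;
- a transition function $f:(\mathcal X\setminus\{g\})\times\mathcal A\to\mathcal X$;
- an initial state $x_0\ne g$.

An episode ends at $g$. We write $D(x,y)$ for the least number of steps from $x$ to $y$, with $D(x,x)=0$.

### 2.2 Successful Q-Functions

Consider a finite deterministic Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, in which action $a$ leads from $s$ to $s_a$. SVI starts from $V_0=0$ and computes
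$$Q_k(s,a)=r(s,a,s_a)+\gamma V_k(s_a),\qquad V_{k+1}(s)=\max_a Q_k(s,a),$$
with value zero at terminal states. Thus $Q_k(s,a)$ is the largest discounted reward obtainable in $k+1$ steps that begin with $a$.

The *greedy policy* chooses the smallest action that maximizes $Q_k(s,\cdot)$. Following Zhai et al., we call $Q_k$ *successful* if this policy reaches a terminal state from the initial state.

## 3 Revisitable Subgoals and Reward Machines

### 3.1 Subgoals

The *subgoals* of an environment are its states with names in $[N]$. They may be revisited, and their names need not indicate their positions.

**Definition 3.1 (Linked Environments).** The class $\mathcal E(N,d)$ consists of the environments in which every state $x\neq g$ has a sequence
$$x=y_0,\;y_1,\dots,y_p,\;y_{p+1}=g,\qquad p\ge0,$$
such that $y_1,\dots,y_p$ are distinct subgoals and $D(y_i,y_{i+1})\le d$ for all $i$.

In this class $D(x_0,g)\le(N+1)d$, so sparse rewards succeed after $(N+1)d$ iterations (Zhai et al., 2022, Proposition 4.1). Throughout the paper, $N,d,k$ are positive integers with
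$$d\le k\le Nd/2,\qquad n=Nd/k,$$
so that $2\le n\le N$. The discount factor is arbitrary.

### 3.2 Rewards

**Definition 3.2 (Reward Machines).** For an integer $b\ge0$, a *$b$-bit reward machine* has a set $\mathcal U$ of at most $2^b$ memory states, an initial memory state $u_0$, and two functions $\delta$ and $\rho$. On reading a transition $(x,a,x')$ in memory state $u$, it pays $\rho(u,x,a,x')\in\mathbb R$ and moves to $\delta(u,x,a,x')\in\mathcal U$.

A machine and an environment define an MDP on $\mathcal X\times\mathcal U$, with initial state $(x_0,u_0)$ and terminal states $\{g\}\times\mathcal U$. The machine *solves* the environment if $Q_k$ is successful in this MDP.

This is a permissive version of the reward machines of Toro Icarte et al. (2018). The case $b=0$ contains every Markov reward function.

**Definition 3.3 (Standard Machines).** Fix any $B,B_I>0$. A machine is *standard* if it satisfies two conditions:

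1. It pays $B$ on reaching the goal. On other steps, it pays $B_I$ if the new memory state belongs to a designated marked set, and zero otherwise.
2. No marked memory state can occur twice in one run.

A standard machine yields an MDP with the equal intermediate rewards of Zhai et al. that satisfies their one-way Assumption 3.2.

**Definition 3.4 (Prior Knowledge).** $\mathsf K(b)$ is the minimum of $\log|\mathcal L|$ over all lists $\mathcal L$ of $b$-bit machines such that every $E\in\mathcal E(N,d)$ is solved by some member of $\mathcal L$.

The list may depend on $N,d,k,\gamma$, and the choice of a member may depend on all of $E$. Equivalently, $2^{\mathsf K(b)}$ is the number of designs that a deterministic designer must try in the worst case if each trial reports only success or failure.

## 4 Main Results

### 4.1 Lower Bounds

We begin with a simple bound that has small constants.

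**Proposition 4.1 (Memory or Knowledge).** For every $b\ge0$, we have $\mathsf K(b)+b\ge n/6-2$.

In particular, a single $b$-bit machine can solve all of $\mathcal E(N,d)$ only if $k\ge Nd/(6b+12)$. The proof, in Appendix A.2, uses a combination lock. In that lock each wrong move leads to a decoy, and one bit per location identifies the decoys. A superlinear bound needs wrong moves that lead to places the agent must also visit.

**Theorem 4.2 (The Order Must Be Known).** There is an absolute constant $C_0$ such that, for every $b\ge0$,
$$\mathsf K(b)\ \ge\ \frac{n}{192}\log\frac{n}{b+\log n}-C_0n .$$
This holds even for the subclass of environments in which every path from $x_0$ to $g$ visits all the subgoals, with the first visits always in the same order.

The proof is in Appendix A.3. We order the subgoals at random and add random backward paths. Two features obstruct a direct counting argument: the backward paths reveal information about the order, and the agent may fall back and retry any number of times.

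We handle retries by cutting the path into blocks, each of which must at some time be crossed without a mistake. We then show that, unless the agent is very lucky, a small number of its local decision rules predict the blocks of a constant fraction of the subgoals. These rules have a short description, and short descriptions can do this for very few orders.

### 4.2 Upper Bounds

Without memory, it suffices to reward $O(n)$ well-spaced subgoals with rapidly increasing amounts.

**Proposition 4.3 (No Memory).** $\mathsf K(0)=O(n\log n+\log N)$.

With memory, the designer only needs to know a coarse version of the order.

**Theorem 4.4 (Equal One-Way Rewards).** There is an absolute constant $C_1$ such that, if $C_1\log(Nd)\le b\le n$, then
$$\mathsf K(b)=O\big(n\log(2n/b)\big).$$
For any $B,B_I>0$, this bound is attained by a list of standard machines.

The designer divides the selected subgoals into consecutive groups of about $b/2$. The machine remembers which members of the current group have been paid, and a timer ensures that only the next one can be reached in time. Both results are proved in Appendix A.4.

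**Theorem 4.5 (No Prior Knowledge).** For any $B,B_I>0$, there is a single standard machine with $O(n+\log(Nd))$ bits that solves every environment in $\mathcal E(N,d)$.

This machine tries candidate sets of subgoals one after another. It cannot reset the agent, and the agent could abandon one trial for the rewards of the next. We separate the trials by periods without reward, and we show that every starting subgoal has a successful trial even though the agent drifts during these periods. The proof is in Appendix A.5.

### 4.3 The Trade-Off

**Theorem 4.6 (Memory, Knowledge, and Iterations).** There are absolute constants $c,C>0$ such that, whenever $k\ge d$ and $n=Nd/k\ge C\log^2(Nd)$, and for every $\gamma\in(0,1)$,
$$\mathsf K(b)=\Theta\Big(n\log\frac{n}{b+1}\Big)\quad\text{for }0\le b\le cn,\qquad\quad \mathsf K(b)=0\quad\text{for }b\ge Cn .$$

Appendix A.6 derives this from the preceding results.

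### 4.4 Reversible Mazes

Call an environment a *maze* if every transition between non-goal states can be reversed in one step and every subgoal has an action that stays in place. No subgoal of a maze is one-way.

**Proposition 4.7 (Mazes).** A single machine with $O(\log(Nd))$ bits solves every maze in $\mathcal E(N,d)$. Its intermediate rewards lie in $\{0,1,2\}$, and its terminal reward depends on $\gamma$ and $k$.

The machine makes the greedy agent follow a universal traversal sequence in the sense of Aleliunas et al. (1979). See Appendix A.7.

## 5 Connections to Finding the Shortest Path

The lower bounds place no limit on the length of the greedy trajectory. In contrast, the successful machine in Theorem 4.4 reaches the goal within $3Nd+2k+1=O(Nd)$ steps. The hard environments of Theorem 4.2 have $D(x_0,g)\ge Nd/4$, so on them this is within a constant factor of the shortest path. In the middle row of Table 1, accepting trajectories longer than $O(Nd)$ therefore saves at most a constant factor in prior knowledge.

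We prove no comparable bound on path length for Theorem 4.5. Its machine may run exponentially many trials.

## 6 Related Works and Discussion

### 6.1 Related Works

**Reward Design.** The closest work is Zhai et al. (2022), whose success criterion and complexity measure we use. Potential-based shaping (Ng et al., 1999) can make very short lookahead sufficient when a good potential is known. Laud and DeJong (2003) and Laidlaw et al. (2023) relate shaping to the depth of lookahead that a task requires. Sowerby et al. (2022) recommend subgoal rewards that increase toward the goal, which is the device used in Proposition 4.3. Theorem 4.2 bounds from below the information that any such design must contain.

**Reward Machines.** Reward machines were introduced by Toro Icarte et al. (2018), and are usually given as part of the task. Here the task is Markov, and the machine serves only to reduce the number of iterations.

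**Graph Navigation.** Fraigniaud and Ilcinkas (2004) prove memory lower bounds for exploring anonymous directed graphs. Fraser et al. (2008) prove a linear memory lower bound for local routing in plane directed graphs. Miller and Pelc (2015) and Gorain and Pelc (2016) trade advice against travel time in undirected graphs. Our prior knowledge is advice in their sense. We trade it against memory and lookahead, for an agent that sees the names of nearby states and has unlimited time.

**Techniques.** Step 2 in the proof of Theorem 4.2 follows the idea of the container method (Kleitman & Winston, 1982; Balogh et al., 2015; Saxton & Thomason, 2015). Sampling vertices to meet every long stretch of a path is a classical device (Ullman & Yannakakis, 1991). The union bounds in Theorem 4.5 and Proposition 4.7 follow Aleliunas et al. (1979).

### 6.2 Discussion

**Total Computation.** A sweep of the full table with a reward machine costs $|\mathcal U|$ times as much as a sweep without one. To beat the worst-case cost of sparse rewards, one needs $k|\mathcal U|\le(N+1)d$, and hence $|\mathcal U|\le2n$. By Theorem 4.2, such a design needs $\Omega(n\log n)$ bits of prior knowledge once $n$ is large.

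**Robustness of the Lower Bounds.** The lower bounds use only that $Q_k$ looks $k+1$ steps ahead. They hold with two actions when $d\ge\log N$. They also hold under random tie-breaking, with $b$ replaced by $b+\lceil\log(T+1)\rceil$ and a loss of one bit, if the goal must be reached within $T$ steps with probability at least $1/2$. See Remark B.2.

**Limitations.** The results concern the worst case over deterministic environments. The constants in Theorem 4.2 are large, so Proposition 4.1 is the stronger bound at practical sizes. The upper bounds use the probabilistic method and do not charge for constructing the machines.

### 6.3 Future Works

Three questions remain open:

1. What is the leading constant of $\mathsf K(b)$?
2. Can the memory bound of Theorem 4.5 be achieved with trajectories of polynomial length?
3. What is the corresponding trade-off in stochastic environments?

## Appendix A. Extra Definitions and Proofs of Section 4

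### A.1 Extra Definitions

**Navigators.** Let $G$ be a directed graph on $[m]$ without loops. Suppose it has a start vertex and an exit vertex, and that the exit is reachable from every vertex. Write $S_v$ for the set of out-neighbors of $v$.

A *navigator* with memory set $\mathcal U$ consists of an initial memory state and a function
$$F(u,v,S)=(u',v'),\qquad u'\in\mathcal U,\quad v'\in S,$$
defined for all nonempty $S\subseteq[m]$. It moves on $G$ by repeatedly applying $F(u,v,S_v)$, until it reaches the exit.

**Corridor Environments.** For $m\le n/3$, define $E(G)$ as follows. Replace each vertex $v$ by a corridor of states $(v,0),\dots,(v,k)$, and use $m$ actions.

- At $(v,j)$ with $j<k$, every action leads to $(v,j+1)$.
- If $v$ is not the exit, action $a$ leads from $(v,k)$ to $(v',0)$, where $v'$ is the $\min(a,|S_v|)$-th smallest element of $S_v$.
- If $v$ is the exit, every action leads from $(v,k)$ to $g$.

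The initial state is the first state of the start corridor. The subgoals are the states $(v,j)$ with $j=k$ or $j$ divisible by $d$. There are $m(\lceil k/d\rceil+1)\le3mk/d\le N$ of them. We name the states once, independently of the edges, start, and exit of $G$. Then $E(G)\in\mathcal E(N,d)$. By Lemma B.1, every $b$-bit machine acts on these environments as a navigator with at most $2^b$ memory states.

**Routes.** A *route* from $x$ is a sequence of distinct subgoals $w_1,\dots,w_r$, possibly empty, such that, with $w_0=x$ and $w_{r+1}=g$,
$$D(w_j,w_{j+1})\le k\quad(0\le j\le r),\qquad D(w_j,w_l)>k\quad(l\ge j+2).\tag{A.1}$$
Lemma B.3 provides a small family $\mathcal W$ of sets that contains the underlying set of a route from every non-goal state of every environment in $\mathcal E(N,d)$.

**Trackers.** A *plan* is a possibly empty sequence of disjoint nonempty subsets of $[N]$. Its *tracker* processes these sets in order. It pays $B_I$ whenever the agent enters an unpaid member of the current set, and moves to the next set when the current one is exhausted. It *halts* when all sets are exhausted, or after $k$ consecutive steps without a payment.

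The tracker stores the current index, the paid members of the current set, a timer, and a flag that marks a paying step. If the sets have size at most $\beta$, this takes $\beta+O(\log(Nd))$ bits. Each payment advances the record irreversibly, so no marked memory state recurs.

### A.2 Proof of Proposition 4.1

Let $h=\lfloor(n/3-1)/2\rfloor\ge n/6-2$. We may assume $h\ge1$. Take a start vertex $o$ and vertices $v_{i,0},v_{i,1}$ for $i\in[h]$. For $\sigma\in\{0,1\}^h$, define $G_\sigma$ as follows:

- The vertex $o$ points to $v_{1,0}$ and $v_{1,1}$.
- For $i<h$, the vertex $v_{i,\sigma_i}$ points to $v_{i+1,0}$ and $v_{i+1,1}$.
- Each $v_{i,1-\sigma_i}$ points to $o$, and $v_{h,\sigma_h}$ is the exit.

After its last visit to $o$, a successful navigator follows $v_{1,\sigma_1},\dots,v_{h,\sigma_h}$. The out-neighbor sets that it reads along the way do not depend on $\sigma$. Its memory state at that last visit therefore determines $\sigma$. Hence one machine solves at most $2^b$ of the $2^h$ environments $E(G_\sigma)$, and $\mathsf K(b)\ge h-b$. ∎

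### A.3 Proof of Theorem 4.2

Let $q\ge16$ be a multiple of $8$, and let $m=q\ell$, with $\ell$ a positive integer, satisfy
$$4q^6(b+\log m)\le m.\tag{A.2}$$
In particular $\ell\ge16$. Put $\Delta=q^4$.

**The random graph.** Let $v_1,\dots,v_m$ be a uniformly random ordering of $[m]$. Position $i$ belongs to block $t(i)=\lceil i/\ell\rceil$. Let
$$P_t=\{v_i:t(i)<t\}$$
be the set of vertices before block $t$.

The start is $v_1$ and the exit is $v_m$. For $i<m$, the vertex $v_i$ points to $v_{i+1}$. If $t(i)\ge2$, it also points to the entries of a uniformly random tuple $Y_i\in P_{t(i)}^{\Delta}$. These tuples are independent given the ordering. Every path from the start to the exit first visits the vertices in the order $v_1,\dots,v_m$, so $E(G)$ has the property stated in the theorem.

Fix a navigator with at most $2^b$ memory states. We prove that
$$\Pr[\text{the navigator reaches the exit}]\le2\cdot4^m\,(3/q)^{m/8}.\tag{A.3}$$

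**Step 1: A local decision accepts few earlier vertices.** A *context* is a triple $\omega=(u,v,Y)\in\mathcal U\times[m]\times[m]^\Delta$. Identifying $Y$ with its set of entries, define
$$T(\omega)=\{y\in[m]\setminus Y:\ F(u,v,Y\cup\{y\})\text{ moves to }y\}.$$
For $P\subseteq[m]$, call $\omega$ *$P$-light* if $|T(\omega)\cap P|\le m/q^3$.

Fix $u$, $v$, and $P\ne\emptyset$. Draw $\Delta+1$ independent uniform elements of $P$, and present the resulting set to the navigator. Consider, for each $j$, the event that the $j$-th draw differs from all the others and is chosen. These events are disjoint and equally likely, so each has probability at most $1/(\Delta+1)$. Thus, for uniform $Y\in P^\Delta$,
$$\mathbb E\,|T(u,v,Y)\cap P|\le\frac{|P|}{\Delta+1}\le\frac m{q^4}.$$
Markov's inequality gives
$$\Pr[(u,v,Y)\text{ is not }P\text{-light}]\le1/q.\tag{A.4}$$

**Step 2: A few contexts approximately cover all light ones.** For each $P\subseteq[m]$, construct a set $H(P)$ as follows. Start with $H=\emptyset$. While some $P$-light context $\omega$ has $|T(\omega)\setminus H|>m/q$, take the first such context in a fixed order and add $T(\omega)$ to $H$. There are at most $q$ additions. Hence
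$$|H(P)\cap P|\le m/q^2,\qquad |T(\omega)\setminus H(P)|\le m/q\ \text{ for every $P$-light }\omega.\tag{A.5}$$

Write $H_t=H(P_t)$. Each $H_t$ is specified by at most $q$ contexts. Over all orderings, the number of possible sequences $(H_1,\dots,H_q)$ is therefore at most
$$\big(1+2^bm^{\Delta+1}\big)^{q^2}\le2^{4q^6(b+\log m)}\le2^m.\tag{A.6}$$

**Step 3: Few vertices lie in the set of their own block.** Let $\mathcal B_1$ be the event that $v_i\in H_{t(i)}$ for at least $m/4$ positions $i$.

Each possible sequence $(H_1,\dots,H_q)$ defines a guess for the block of every vertex:
$$\varphi(y)=\max\{t:y\in H_t\},$$
with $\varphi(y)=0$ if there is no such $t$. Suppose $v_i\in H_{t(i)}$ but $\varphi(v_i)\ne t(i)$. Then $t=\varphi(v_i)$ exceeds $t(i)$, so $v_i\in H_t\cap P_t$. By (A.5), at most $q\cdot m/q^2\le m/8$ vertices lie in such intersections. On $\mathcal B_1$, the guess is therefore correct for at least $m/8$ vertices.

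Now fix a function $\varphi$ and a set of $m/8$ vertices, and reveal the positions of these vertices one at a time. Each falls in its guessed block with conditional probability at most $\ell/(m-m/8)\le2/q$. There are at most $2^m$ functions by (A.6), and at most $2^m$ sets. Hence
$$\Pr[\mathcal B_1]\le4^m(2/q)^{m/8}.\tag{A.7}$$

**Step 4: Few positions are lucky.** Let $I$ be the set of positions in blocks $2,\dots,q/2$ that are not last in their block. Then
$$|I|=(q/2-1)(\ell-1)\ge\tfrac{7q}{16}\cdot\tfrac{15\ell}{16}\ge\tfrac{3m}8 .$$

Fix a tuple of memory states $\mathbf u=(u^{(2)},\dots,u^{(q/2)})$. For $i\in I$, define $u_i$ as follows. If $i$ is first in block $t$, then $u_i=u^{(t)}$. Otherwise, $u_i$ is the memory component of $F(u_{i-1},v_{i-1},S_{v_{i-1}})$, whichever move $F$ selects. Put $\omega_i=(u_i,v_i,Y_i)$. Call $i$ *lucky* for $\mathbf u$ if
$$\omega_i\text{ is not }P_{t(i)}\text{-light},\qquad\text{or}\qquad v_{i+1}\in T(\omega_i)\setminus H_{t(i)}.$$

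Reveal the graph in order of position, revealing $Y_i$ after $v_i$ and before $v_{i+1}$. Once $v_i$ is revealed, we know $u_i$, $P_{t(i)}$, $H_{t(i)}$, and which earlier positions are lucky. The tuple $Y_i$ is then uniform in $P_{t(i)}^\Delta$. After $Y_i$ is revealed, $v_{i+1}$ is uniform among the $m-i\ge m/2$ unused vertices. By (A.4) and (A.5), position $i$ is lucky with conditional probability at most
$$\frac1q+\frac{m/q}{m/2}=\frac3q .$$

Let $\mathcal B_2$ be the event that some tuple $\mathbf u$ has at least $m/8$ lucky positions. There are at most $2^{bq}\le2^m$ tuples and at most $2^m$ sets of positions, so
$$\Pr[\mathcal B_2]\le4^m(3/q)^{m/8}.\tag{A.8}$$

**Step 5: Success implies $\mathcal B_1$ or $\mathcal B_2$.** Suppose the navigator reaches the exit. For each block $t\in\{2,\dots,q/2\}$, consider its first visit to the last vertex of the block, and its latest earlier visit to the first vertex of the block. A backward edge leaves the block for an earlier one, and from earlier blocks the only way back is through the first vertex. Hence all moves between these two visits are forward.

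Let $u^{(t)}$ be the memory state at the earlier of the two visits. For this tuple, $v_{i+1}\in T(\omega_i)$ for every $i\in I$. Each $i\in I$ is therefore lucky or satisfies $v_{i+1}\in H_{t(i)}=H_{t(i+1)}$. Since $|I|\ge m/8+m/4$, one of $\mathcal B_1$ and $\mathcal B_2$ occurs. Together with (A.7) and (A.8), this proves (A.3).

**Step 6: Choice of parameters.** Let $\lambda=n/(b+\log n)$. We may assume that $\lambda$ exceeds any fixed constant, since otherwise the theorem is trivial for large $C_0$.

Let $q$ be the largest multiple of $8$ with $q^6\le\lambda/16$, and let $m$ be the largest multiple of $q$ with $m\le n/3$. Then $q\ge16$ and $\log q\ge\frac16\log\lambda-O(1)$. Also $q\le n/16$, so $m\ge n/4$, and (A.2) holds.

A list that solves every $E(G)$ must have success probabilities summing to at least one. By Lemma B.1 and (A.3),
$$\mathsf K(b)\ge\frac m8\log\frac q3-2m-1\ge\frac n{192}\log\lambda-O(n).\qquad∎$$

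### A.4 Proofs of Proposition 4.3 and Theorem 4.4

Let $\mathcal W$ be the family from Lemma B.3. From now on we write $\Phi=V_{k+1}=\max_aQ_k(\cdot,a)$.

**Proof of Proposition 4.3.** Let $\Lambda=2/((1-\gamma)\gamma^k)$. For each ordering $w_1,\dots,w_r$ of each member of $\mathcal W$, include the memoryless machine that pays $\Lambda^j$ on entering $w_j$ for $1\le j\le r+1$, where $w_{r+1}=g$, and pays zero otherwise. The logarithm of the length of this list is $O(n\log n+\log N)$.

Given $E$, choose an ordering that is a route from $w_0=x_0$. For $0\le j\le r$,
$$\Phi(w_j)\ge\gamma^k\Lambda^{j+1}>\Lambda^j/(1-\gamma).$$
By Lemma B.4 with $\theta=\Lambda^j$, an agent at $w_j$ later enters some $w_l$ with $l>j$. It therefore reaches $g$. ∎

**Proof of Theorem 4.4.** Let $\beta=\lfloor b/2\rfloor$ and $q=\lceil3n/\beta\rceil$. Consider every plan that partitions a member of $\mathcal W$ into at most $q$ sets of size at most $\beta$. For each, include the machine that runs its tracker, pays no intermediate reward after the tracker halts, and always pays $B$ at the goal.

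These machines are standard. They use $\beta+O(\log(Nd))\le b$ bits when $C_1$ is large enough. There are at most $|\mathcal W|\,q^{3n}$ of them. Since $\log N\le b\le n$, the logarithm of this number is $O(n\log(2n/b))$.

Given $E$, one of the plans cuts a route from $x_0$ into consecutive intervals. Lemma B.5(b) with $j=0$ shows that its machine solves $E$.

For the bound in Section 5, note that there are at most $3n$ payments, each within $k$ steps of the previous one or of the start. Unless the goal is reached first, the tracker halts within $k$ further steps. The proof of Lemma B.5 shows that the goal is then reached within $k+1$ steps. The total is at most $3Nd+2k+1$. ∎

### A.5 Proof of Theorem 4.5

**The machine.** Let $\Sigma$ consist of the empty plan and all plans $(\{w\},W\setminus\{w\})$ with $w\in W\in\mathcal W$, omitting the second set if it is empty. Then $\log|\Sigma|=O(n+\log N)$.

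A *trial* of $\sigma\in\Sigma$ has four stages:

1. a pause of $2k+2$ steps with no intermediate reward;
2. the tracker of $\sigma$, until it halts;
3. a second pause of $2k+2$ steps;
4. *homing*, which lasts until the next step that enters a subgoal, and pays $B_I$ for that step.

The machine begins with a homing stage. It then runs trials $\sigma_1,\dots,\sigma_L$, to be chosen below, and afterwards pays no intermediate reward. It always pays $B$ at the goal. It stores the trial number, the stage, a timer, the tracker's memory, and a flag that marks paying steps. It is standard and uses $O(\log L+n+\log(Nd))$ bits.

**A trial defines a map on subgoals.** From any non-goal state, a subgoal or the goal can be entered after between $1$ and $d+1\le k+1$ steps. Thus $\Phi>0$ during homing, and homing ends by Lemma B.4. The other stages have bounded length. Every trial therefore ends at a subgoal, unless the agent reaches the goal.

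From a state within a trial, a lookahead of $k+1$ steps extends at most $k$ steps beyond the end of the trial. No intermediate reward is paid in those steps, whichever trial comes next. Hence the Q-values and greedy actions within a trial do not depend on the other trials. Each environment thus defines a map
$$\Psi:[N]\times\Sigma\to[N]\cup\{g\},$$
where $\Psi(z,\sigma)$ is the outcome of a trial of $\sigma$ begun at $z$. For names $z\notin\mathcal X$, we set $\Psi(z,\sigma)=g$.

**Every subgoal has a successful trial.** Fix a subgoal $z$. Let $y$ be the state reached from $z$ by playing action $1$ for $2k+2$ steps, stopping early at the goal. If $y=g$, let $\sigma$ be the empty plan. Otherwise, take a route $w_1,\dots,w_r$ from $y$ given by Lemma B.3, and let $\sigma=(\{w_1\},\{w_2,\dots,w_r\})$, omitting empty sets. We claim that $\Psi(z,\sigma)=g$.

While $\Phi=0$, all actions tie and the agent plays action $1$. If this continues throughout the first pause, then $y\ne g$ and the tracker starts with the agent at $y$, where $\Phi>0$. So in all cases $\Phi>0$ at some moment of the trial no later than the start of the tracker. By Lemma B.4, $\Phi$ remains positive until the next reward.

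If the tracker halts before that reward, Lemma B.5(a) applies. Otherwise the reward is either terminal or the payment for $w_1$, and in the latter case Lemma B.5(b) applies with $j=1$. In each case the goal is reached during this trial, which proves the claim.

**One sequence works for all environments.** Choose $\sigma_1,\dots,\sigma_L$ independently and uniformly from $\Sigma$. Fix a starting subgoal and a map $\Psi$ for which every $z$ has a successful trial. The probability that all $L$ trials fail is at most $e^{-L/|\Sigma|}$.

There are at most $(N+1)^{N|\Sigma|+1}$ pairs of a map and a starting subgoal. So some sequence succeeds for all of them as soon as
$$L>|\Sigma|\,(N|\Sigma|+1)\ln(N+1).$$
The least such $L$ has $\log L=O(n+\log N)$. ∎

### A.6 Proof of Theorem 4.6

If $b\ge\log n$, then $b+\log n\le2(b+1)$. If $b<\log n$, then $n/(b+\log n)\ge\sqrt n/3$. In both cases, for $b+1\le n$, Theorem 4.2 gives
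$$\mathsf K(b)\ge\frac n{384}\log\frac n{b+1}-O(n).$$
For small $c$ and large $C$, the first term is at least twice the second whenever $b\le cn$. This is the lower bound.

For $b\le\sqrt n$, the upper bound follows from $\mathsf K(b)\le\mathsf K(0)$ and Proposition 4.3. For $\sqrt n\le b\le cn$, the hypothesis gives $b\ge C_1\log(Nd)$, so Theorem 4.4 applies. The last assertion follows from Theorem 4.5, since $\log(Nd)\le n$. ∎

### A.7 Proof of Proposition 4.7

The machine runs rounds $0,1,\dots,L$, each of exactly $k+1$ steps, and pays intermediate rewards only on the last step of a round. Round $0$ pays $1$ if it ends at a subgoal. Round $t\ge1$ has a target $j_t\in[N]$. It pays $2$ if it ends at $j_t$, and otherwise pays $1$ if it ends at the subgoal where it began. The terminal reward is $B=3/((1-\gamma)\gamma^k)$. Every lookahead contains at most one end of a round.

Suppose the goal is at distance $e\le k+1$. An action that decreases this distance has Q-value at least $\gamma^{e-1}B$. Every other action has Q-value at most $\gamma^eB+2<\gamma^{e-1}B$. So the agent reaches the goal.

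Suppose instead that the goal is never within $k+1$ steps. Then each greedy action preserves the largest payment attainable in the current round. Since the agent can wait at subgoals, round $0$ ends at a subgoal $z_0$. Let $\Gamma$ be the undirected graph on $[N]$ that joins distinct subgoals at distance at most $k+1$. In round $t$, the agent moves from its current subgoal to $j_t$ if the two are adjacent in $\Gamma$, and otherwise ends where it began.

By Definition 3.1, the component of $z_0$ contains a subgoal $z^*$ with $D(z^*,g)\le d$. To get a contradiction, it suffices to choose targets that force a visit to $z^*$.

With independent uniform targets, the walk crosses each incident edge with probability $1/N$, and its stationary distribution on a component is uniform. The expected return time to a vertex is therefore at most $N$. Consequently, the expected hitting time is at most $N^2$ from a neighbor, and at most $N^3$ from anywhere in the component. Each period of $2N^3$ rounds thus visits $z^*$ with conditional probability at least $1/2$.

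For $L=4N^5$, the failure probability is at most $2^{-2N^2}$. There are fewer than $2^{2N^2}$ triples $(\Gamma,z_0,z^*)$, so one sequence of targets works for all of them. The machine stores the round number, a clock, and one subgoal, which takes $O(\log(Nd))$ bits. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Locality).** Fix $m\le n/3$ and a machine with memory set $\mathcal U$. There is a navigator with memory set $\mathcal U$ that, for every graph $G$ on $[m]$ as in Appendix A.1, reaches the exit if and only if the machine solves $E(G)$.

**Proof.** Let $v$ be a non-exit vertex. A path of $k+1$ steps from $(v,j)$ ends at $(v',j)$ for some $v'\in S_v$, and it uses no transition out of $(v',k)$. The names, actions, and transitions on all such paths are determined by $v$, $j$, and $S_v$. Hence the Q-values in corridor $v$ depend on $G$ only through $S_v$.

If the agent is at $(v,0)$ with memory $u$, then the next corridor and the memory on entering it are therefore a function of $(u,v,S_v)$. Take this function as $F$, and extend it arbitrarily to the remaining arguments. ∎

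**Remark B.2 (Two Actions and Random Ties).** If $d\ge\log N$, replace the $m$-way choice at $(v,k)$ by a binary tree of depth $\lceil\log m\rceil\le d$. Name its internal states independently of $G$, and let its leaves be the states $(v',0)$ for $v'\in S_v$ in increasing order, repeating the last as needed. The environment has two actions and remains in $\mathcal E(N,d)$. The lookahead still reads no out-neighbor set other than $S_v$, so Lemma B.1 holds.

For random tie-breaking over $T$ steps, fix the random choices in advance and add a step counter to the memory. This gives a navigator with at most $2^b(T+1)$ memory states. The bounds on the fraction of hard instances solved, from Appendices A.2 and A.3, hold for each fixed choice and hence on average. Requiring success probability $1/2$ in place of $1$ halves the lower bound on the length of the list.

**Lemma B.3 (A Small Family of Routes).** There is a family $\mathcal W$ of subsets of $[N]$, each of size at most $3n$, with $\log|\mathcal W|=O(n+\log N)$, that has the following property. For every $E\in\mathcal E(N,d)$ and every state $x\ne g$, some member of $\mathcal W$ can be ordered as a route from $x$.

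**Proof.** Let $\mu=\lfloor(k/d+1)/2\rfloor\ge1$ and $\nu=N/\mu$. Then $(2\mu-1)d\le k\le3\mu d$, so $\nu\le3n$.

Fix an integer $1\le r\le\nu$ and $r$ disjoint subsets of $[N]$ of size $\mu$. A uniformly random $r$-subset of $[N]$ meets each of them exactly once with probability
$$\frac{\mu^r}{\binom Nr}\ge\Big(\frac r{e\nu}\Big)^r\ge e^{-\nu},$$
where the last step uses $r\ln(\nu/r)\le\nu-r$. There are at most $(N+1)^N$ choices of the disjoint sets. By a union bound, some collection of $\lceil e^\nu N\ln(N+1)\rceil+1$ subsets of size $r$ contains such a transversal for every choice.

Let $\mathcal W$ consist of all subsets of members of these collections, over all $r$. Then $\log|\mathcal W|=O(n+\log N)$.

Given $x$, take a chain $y_1,\dots,y_p$ from Definition 3.1. Split it into $\lfloor p/\mu\rfloor$ consecutive groups of size $\mu$, followed by a shorter remainder. Choose a transversal of the full groups from $\mathcal W$, or the empty set if there are none. List it in chain order, with $x$ before it and $g$ after it. Consecutive terms are at distance at most $(2\mu-1)d\le k$. A shortest subsequence from $x$ to $g$ with this property satisfies (A.1), and its set of interior terms belongs to $\mathcal W$. ∎

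**Lemma B.4 (Value Persists).** Consider a finite deterministic MDP with nonnegative rewards, and let $\theta\ge0$. If $\Phi(s)>\theta/(1-\gamma)$, then the greedy trajectory from $s$ eventually receives a reward larger than $\theta$. Moreover, $\Phi>\theta/(1-\gamma)$ at every state visited before the first such reward.

**Proof.** Since rewards are nonnegative, $V_k\le V_{k+1}$. A greedy step from $s$ to $s'$ with reward $r$ therefore satisfies
$$\Phi(s)=r+\gamma V_k(s')\le r+\gamma\Phi(s').$$
If $r\le\theta$, then $\Phi(s')\ge(\Phi(s)-\theta)/\gamma>\Phi(s)$, and in particular $s'$ is not terminal. On a finite state space, $\Phi$ cannot increase strictly forever. ∎

**Lemma B.5 (Tracking).** Suppose a standard machine runs a tracker and pays no intermediate reward during the $2k+2$ steps after it halts.

(a) If $\Phi>0$ when the tracker halts, then the greedy agent reaches the goal within $k+1$ further steps.

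(b) Suppose the plan cuts a route $w_1,\dots,w_r$ from $w_0$ into consecutive intervals. Let $0\le j\le r$. If $j=0$, suppose that the tracker is starting with the agent at $w_0$. If $j\ge1$, suppose that it has just paid for $w_j$, having previously paid for exactly $w_1,\dots,w_{j-1}$. Then the greedy agent reaches the goal no later than $k+1$ steps after the tracker halts.

**Proof.** (a) For each of the next $k+1$ decisions, the lookahead contains no intermediate reward. Since $\Phi>0$, the goal is at some distance $e\le k+1$. Actions that decrease this distance have Q-value $\gamma^{e-1}B$, and all others have Q-value at most $\gamma^eB$. Each of these decisions therefore moves the agent one step closer to the goal.

(b) We use downward induction on $j$. At the stated moment $\Phi>0$, because a shortest path to $w_{j+1}$ has at most $k$ steps and earns a reward. If $j=r$, the tracker has just halted, and (a) applies.

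Let $j<r$. By Lemma B.4 with $\theta=0$, the agent receives another reward, and $\Phi$ stays positive until then. If the tracker halts before that reward, (a) applies. If the reward is terminal, we are done. Otherwise it is a payment for some $w_l$ with $l>j$, made within $k$ steps of the stated moment. Thus $D(w_j,w_l)\le k$, and (A.1) forces $l=j+1$. The induction hypothesis completes the proof. ∎
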